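# Cure Every Class: Concept-aware Mixup Attains the Minimax Risk under Spurious Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Discover and Cure (DISC; Wu et al., 2023) finds concepts whose gradients vary across environments and mixes images of them into the classes where they are scarce. Its guarantee states that, in a Gaussian model, the iteration converges exponentially fast to a classifier with lower test error than empirical risk minimization (ERM). We show that this guarantee fails as stated, because the intervention can overshoot. We then prove a stronger guarantee after changing one step, so that every class is mixed with the same concept distribution. The new iteration converges exponentially fast, and its excess over the Bayes error is asymptotically minimax, including the constant. The result allows classes to share spurious concepts and allows the causal signal to be concentrated. A thresholded variant handles exponentially many spurious concepts with two environments, under a condition on their variation that is optimal up to a constant factor.

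## 1 Introduction

A classifier that has seen most of its cats on beds may learn to look for the bed. DISC (Wu et al., 2023) addresses this by alternating two steps. The **discovery step** scores each concept by the variance of its gradient across environments. The **cure step** assigns each concept a dominant class and mixes images of that concept into the other classes.

Theorem 1 of Wu et al. asserts that DISC converges exponentially fast and beats ERM on Gaussian data with $p_1$ causal and $p_2$ spurious concepts. It assumes that the classes have disjoint spurious concepts, that the causal signal $\mu$ is spread out, that $p_1/n\to0$, and that $p_2$ is fixed. It does not quantify the gain. Its proof also treats the concept sampling distribution as fixed, although the algorithm recomputes it from the current weights.

**Curing every class.** Adding beds only to dogs cancels the correlation if the amount is right. If the amount is too large, beds become evidence for dogs. We add beds to both classes, which penalizes a weight on "bed" of either sign. We call this variant U-DISC, since the concept scores are no longer masked by class.

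The difficulty is the feedback between the two steps. A model that uses spurious concepts makes causal concepts look unstable, and at some weights a spurious concept looks stable. We show that the iteration corrects both errors. Our **contributions** are:

- For every Beta mixing law, we give an instance that satisfies the hypotheses of Wu et al. and on which DISC cannot converge to a classifier as good as ERM (Theorem 1).
- We prove exponential convergence of U-DISC, feedback included, and bound the distance from its limit to an oracle that knows the causal concepts (Theorems 2 and 3).
- We prove matching lower bounds on the excess risk and on the required variation across environments (Theorem 4).

| | Wu et al. (as stated) | Theorem 2, zero start | Theorem 3 |
|---|---|---|---|
| Spurious means | binary, disjoint supports | bounded, any supports | bounded, any supports |
| Spread-out causal signal | required | not required | not required |
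| Causal dimension | $p_1=o(n)$ | $p_1\le cn$ | $p_1\le n/2$ |
| Spurious dimension | fixed | fixed | up to $e^{cn}$ |
| Test error | below ERM | Bayes $+\,O(p_1/n)$ | Bayes $+\,O(p_1/n)$ |

Our results take the causal signal-to-noise ratio to be bounded above and below, a condition that Wu et al. do not write down.

## 2 Related Work

We discuss three groups of earlier results.

**Concepts.** Kim et al. (2018) represent a concept as a direction in feature space. Our data model, sensitivity score and training loop all come from Wu et al. (2023). We know of no later work that corrects or sharpens their theorem.

**Discovering Spurious Correlations.** Coordinatewise disagreement between environment gradients was used earlier by Parascandolo et al. (2021). Wang et al. (2022) recover an invariant subspace, using either more than $p_2$ environments or environments with different noise covariances. Zhou et al. (2026) give minimax rates for subspace recovery and a conditional hardness result. The last two works allow an unknown rotation of the features, whereas concepts are coordinates here.

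**Curing Spurious Bias.**

- **Invariance penalties.** Fan et al. (2024) obtain optimal regression rates from an objective that is minimized by exhaustive search. Closest to our penalty is that of Gu et al. (2025), a weighted $\ell_1$ penalty whose weights measure variation across environments and are computed before fitting. Data-dependent weights with an oracle property go back to Zou (2006). In our model, screening once and refitting would also recover the oracle. Our subject is the DISC loop, in which the weights move with the model.
- **Data augmentation.** Yao et al. (2022) compare selective mixup with ERM, and Gao et al. (2023) analyze augmentations aimed at known spurious features. Alavi (2026) studies edits that randomize shortcuts, and the order in which sensitivity discovers them. The view of input noise and of mixup (Zhang et al., 2018) as regularizers is due to Bishop (1995) and Zhang et al. (2021), among others.

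Our oracle is linear discriminant analysis, whose error expansion is classical (Efron, 1975). Cai and Zhang (2019) give minimax rates for its sparse version.

## 3 Method

### 3.1 Problem Formulation

There are $k\ge2$ environments. Each cell $g=(y,i)\in\{\pm1\}\times[k]$ contains $N=n/(2k)$ independent samples $x=(x_{inv},x_{spu})\in\mathbb R^p$, with $p=p_1+p_2$. The two blocks are independent, and

$$x_{inv}\sim N(y\mu,\Sigma),\qquad x_{spu}\sim N(\gamma_y^{(i)},I),\qquad \gamma_y^{(i)}\in[-1,1]^{p_2}.$$

The learner sees the cells but is not told which coordinates are causal. At test time the classes are balanced and $\gamma=0$.

Write $w=(u,v)$ for the causal and spurious weights, and $R(w)$ for the test error of $\operatorname{sgn}(w^\top x)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The Bayes error is $R^*=\Phi(-\Delta)$, where $\Delta^2=\mu^\top\Sigma^{-1}\mu$. ERM is least squares on all coordinates. The oracle $\hat w_{or}=(\hat u,0)$ is least squares on the causal coordinates.

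Put $z=yx$. Let $\hat b_g$ and $\hat H_g$ be the averages of $z$ and $zz^\top$ over cell $g$. Let $\hat b$, $\hat H$ and $\bar x$ be the averages of $z$, $zz^\top$ and $x$ over the whole sample.

### 3.2 On Discovering Spurious Concepts

The negative gradient of the halved squared loss on cell $g$ is $\hat M_g(w)=\hat b_g-\hat H_gw$. DISC pairs the cells of the two classes at random and takes the variance of the gradient across pairs. Averaging over the pairing removes the covariance between the classes and gives the **concept sensitivity**

$$S_j(w)=\sigma\big((\hat M_{g,j}(w))_g\big)^2,\qquad \sigma(a)^2=\tfrac14\sum_{y=\pm1}\operatorname{Var}_{i\in[k]}(a_{y,i}).\tag{1}$$

The function $\sigma$ is a seminorm. It vanishes on constant arrays and satisfies $\sigma(a)^2\le\operatorname{avg}_g a_g^2$.

### 3.3 Curing Bias in Every Class

As in the analysis of Wu et al., the image of concept $j$ is the basis vector $e_j$. DISC forms $P^{y}$ by normalizing the sensitivities of the concepts dominated by class $y$, and mixes class $y$ with draws from $P^{-y}$. We use one vector for both classes:

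$$P_j(w)=\frac{(S_j(w)-\tau)_+}{1+\sum_l(S_l(w)-\tau)_+}.\tag{2}$$

The threshold $\tau$ is zero except in Theorem 3.

A sample keeps its label and becomes $x'=\lambda x+(1-\lambda)X_{\mathcal C}$. Here $X_{\mathcal C}=e_j$ with probability $P_j$, and $X_{\mathcal C}=0$ with the remaining probability. We take $\lambda\sim\mathrm{Beta}(\beta^2,\beta)$ with $\beta\le1$. Let $\hat{\mathbb E}$ denote the average over the sample and the mixing, and put

$$L_P(w)=\frac{\hat{\mathbb E}(y-w^\top x')^2}{2\,\mathbb E\lambda^2}.$$

We study both DISC and U-DISC in this full-batch form.

> **Algorithm 1: U-DISC.** Given $w_0$ and a learning rate $\alpha$, for $t=0,1,\dots$:
> 1. Compute $S(w_t)$ by (1).
> 2. Set $P=P(w_t)$ by (2).
> 3. Set $w_{t+1}=w_t-\alpha\nabla L_P(w_t)$, holding $P$ fixed in the gradient.

The labels sum to zero, so expanding the square gives $w_{t+1}=w_t+\alpha F(w_t)$, where

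$$F(w)=\hat b-\hat Hw-\kappa\,P\circ w+\rho\,G(w),\qquad G(w)=\hat b-(P^\top w)\bar x-(\bar x^\top w)P.\tag{3}$$

Here $P=P(w)$, the symbol $\circ$ is the entrywise product, and

$$\kappa=\frac{\mathbb E(1-\lambda)^2}{\mathbb E\lambda^2}=\frac{1+\beta}{\beta(1+\beta^2)}\in\Big[\frac1\beta,\frac2\beta\Big],\qquad \rho=\frac{\mathbb E\lambda(1-\lambda)}{\mathbb E\lambda^2}=\frac{\beta}{1+\beta^2}\le\frac2\kappa.$$

## 4 Theoretical Analysis

**General Assumptions.** For some $K_0>0$ and $K\ge2$:

- **(A1)** Every spurious concept $j$ satisfies $\sum_y\operatorname{Var}_i(\gamma^{(i)}_{y,j})\ge K_0$.
- **(A2)** $K^{-1}I\preceq\Sigma\preceq KI$ and $K^{-1}\le\Delta\le K$.

For a failure probability $\eta\in(0,1/2]$, put

$$\varepsilon^2=\frac{p_1+\log(1/\eta)}n,\qquad \ell=\log\frac p\eta,\qquad \delta=\frac1{2k}\sum_{y,i}y\gamma_y^{(i)}.$$

**The original rule can overshoot.** Call $w$ a *rest point* of DISC if it minimizes the classwise mixup loss for some nonnegative vectors $P^+,P^-$ that have mass at most one, have disjoint supports, and satisfy

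$$(P^+_j+P^-_j)\sum_lS_l(w)\ge S_j(w)\quad\text{for all }j.$$

The DISC rule meets these conditions however dominant classes are chosen. Every limit of DISC with a constant learning rate is a rest point. Indeed, the gradients tend to zero, and the conditions are preserved along a subsequence on which $(P^+,P^-)$ converges.

**Theorem 1.** *For every law $\mathrm{Beta}(\beta_1,\beta_2)$ there are $c>0$ and a sequence of instances, satisfying (A1), (A2) and the hypotheses of Theorem 1 of Wu et al., with the following property. With probability $1-o(1)$, every rest point $w$ of DISC has $R(w)\ge R(\hat w_{ERM})+c$.*

The step that fails in the earlier proof is the assertion that mixing always reduces the norm of the spurious weights.

**The new rule approaches the oracle.** The following is our main result.

**Theorem 2.** *Assume (A1) and (A2), and let $\tau=0$. There are $c,C>0$, depending only on $(k,p_2,K_0,K)$, for which the following holds. Let $C\varepsilon^2\le\beta\le c$ and $0<\alpha\le\beta/4$. Suppose that either*

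- *(i) $w_0=0$; or*
- *(ii) $w_0$ is arbitrary, $\|\mu\|_\infty\le c$, and for every class $y$ and spurious concept $j$ some environment has $\gamma^{(i)}_{y,j}=0$.*

*Then, with probability at least $1-\eta$, U-DISC converges to a point $\hat w$, and*

$$\|w_t-\hat w\|\le C\beta^{-1/2}e^{-c\alpha(t-t_0)}\quad(t\ge t_0),\qquad \|\hat w-\hat w_{or}\|\le C\Big(\beta+\frac{\ell}{\beta n}\Big).$$

*Here $t_0=0$ in case (i), and $t_0\le C\alpha^{-1}\log((2+\|w_0\|)/\beta)$ in case (ii). On the same event,*

$$R(\hat w)-R^*\le C\Big(\varepsilon^2+\beta^2+\frac{\ell^2}{\beta^2n^2}\Big),\qquad R(\hat w_{ERM})-R^*\ge c\|\delta\|^2-C\varepsilon^2.$$

Under the hypotheses of Wu et al. with $p_1\to\infty$, case (ii) applies and $\|\delta\|\ge1/(2k)$. A small fixed $\beta$ therefore gives both of their conclusions for U-DISC. The convergence holds from any starting point at a rate independent of $n$, and the gain over ERM is at least a constant. Taking $\beta=\varepsilon$ instead gives excess risk $O(\varepsilon^2)$.

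**Many spurious concepts.** A threshold and a damped learning rate remove the dependence of the constants on $p_2$ and $K_0$.

**Theorem 3.** *Assume (A1) and (A2). There are $\alpha_0,c,C>0$, depending only on $(k,K)$, for which the following holds. Suppose that*

$$p_1\le n/2,\qquad C\ell/n\le\tau\le cK_0,\qquad \beta\le c(\tau/p)^8.$$

*Run U-DISC from $w_0=0$ with learning rate $\alpha_0/(1+\alpha_0\kappa P_j(w_t))$ in coordinate $j$. With probability at least $1-\eta$, the support of $P(w_t)$ is exactly the set of spurious concepts for every $t$, and the iterates converge to a point $\hat w$ with*

$$\|w_t-\hat w\|\le Ce^{-ct},\qquad \|\hat w-\hat w_{or}\|\le\sqrt\beta,\qquad R(\hat w)-R^*\le C(\varepsilon^2+\beta).$$

The choice $\tau=C\ell/n$ does not use $K_0$, and it is admissible as soon as $nK_0\gtrsim\log(p/\eta)$.

**Optimality.** Let $V(\Delta)=(1+\Delta^2)\phi(\Delta)/(2\Delta)$. For a procedure $\hat C$, not necessarily linear, define

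$$\mathcal R_n(\hat C)=\sup_{(\mu,\Sigma)\text{ satisfying (A2)}}\ \frac{\mathbb ER(\hat C)-R^*}{V(\Delta)\,p_1/n}.$$

The output of U-DISC is its limit, and is arbitrary if there is no limit.

**Theorem 4.** *Fix $k$ and $K$.*

*(a) Let $\log n\ll p_1\ll n$. Every procedure has $\liminf\mathcal R_n\ge1$, even if it is told $\gamma$ and the causal coordinates. U-DISC has $\mathcal R_n\to1$ in each of two settings:*

- *that of Theorem 2(i), with $p_2$ and $K_0$ fixed and $\beta=\sqrt{(\log n)/n}+(p/n)^{3/4}$;*
- *that of Theorem 3, with $\eta=1/n$ and $\beta\le1/n$.*

*(b) Let $k$ be even, $K_0\le1/2$ and $nK_0\le\log p$. For every procedure there is an instance satisfying (A1) and (A2), with $p_1=1$ and $\Delta=1/2$, on which $\mathbb ER(\hat C)\ge\frac12-p^{-1/4}$.*

Part (a) says that not knowing the causal concepts costs nothing to first order. Part (b) says that below the threshold of Theorem 3, up to a constant factor, no method is guaranteed to do much better than guessing. Appendix B discusses the assumptions and gives the proofs.

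## 5 Conclusion and Discussions

Mixing concept images into selected classes can reverse a spurious correlation. Mixing them into every class gives an adaptive penalty, and the resulting loop attains the minimax risk.

**Limitations.** We keep the idealizations of the earlier analysis: concepts are coordinates, concept images are noiseless, and the clusters are the true environments. Our cells have equal sizes and our gradients are full-batch. A small $\beta$ puts most mixing weights near zero, so minibatch gradients would be noisy, especially in Theorem 3. The instance in Theorem 1 depends on the Beta law, so that theorem does not exclude success of the original rule when it is tuned to the instance.

**Future Works.** We do not know whether convergence from an arbitrary start needs the bound on $\|\mu\|_\infty$. Estimated clusters and noisy concept images also remain to be analyzed.

## Appendix A. Notation Table

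| Notation | Meaning |
|---|---|
| $\zeta_g=y\gamma_y^{(i)}$ | Mean of $z_{spu}$ in cell $g=(y,i)$ |
| $m_g=(\mu,\zeta_g)$ | Mean of $z$ in cell $g$ |
| $\Omega=\operatorname{diag}(\Sigma,I)$ | Covariance of $z$ in each cell |
| $H_g=\Omega+m_gm_g^\top$ | Second moment of $z$ in cell $g$ |
| $b=(\mu,\delta)$, $H$ | Averages of $m_g$ and $H_g$ over cells |
| $\Gamma$ | Covariance of $\zeta_g$ over cells |
| $w^*=(u^*,0)$ | Population oracle, $u^*=\Sigma^{-1}\mu/(1+\Delta^2)$ |
| $s_j=\sqrt{S_j}$ | Root sensitivity |
| Subscripts $inv$, $spu$ | Causal and spurious blocks |
| $w^+=(u^+,v^+)$ | Result of one iteration from $w$ |

Norms are Euclidean or operator norms. The constants $c,C$ may change from line to line.

## Appendix B. Theoretical Analysis

**Clarification on the assumptions.**

- (A1) asks each spurious concept to vary in at least one class. We read the variance hypothesis of Wu et al. in this way, since with disjoint supports it cannot hold in both classes.
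- The bounds on $\Delta$ in (A2) keep the Bayes error away from $0$ and $1/2$. Some signal is needed, because every classifier has error $1/2$ when $\mu=0$.
- The last condition of Theorem 2(ii) holds for binary concepts that vary and have disjoint supports. Such a concept is absent from one class entirely, and from some environment of the other.

### B.1 Preliminaries

We use two standard results.

**Fact 1** (Davidson and Szarek, 2001, Theorem II.13). With probability at least $1-2e^{-t^2/2}$, the singular values of an $m\times d$ standard Gaussian matrix, $m\ge d$, all lie within $\sqrt d+t$ of $\sqrt m$.

**Fact 2** (Meckes, 2019, Chapter 5). Let $Q$ be Haar distributed on $SO(m)$, $m\ge3$, and let $f$ be $L$-Lipschitz for the Frobenius norm. Then $\mathbb P(|f(Q)-\mathbb Ef(Q)|>t)\le2e^{-cmt^2/L^2}$ for an absolute constant $c>0$.

Suppose $p_1\le n/2$ and $\ell\le cn$. Fact 1 gives, with probability at least $1-\eta/4$,

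$$\|\hat b_{inv}-\mu\|+\|\hat H_{inv}-H_{inv}\|\le C\varepsilon.\tag{4}$$

If $\varepsilon$ is small and constants may depend on $p_2$, it gives with the same probability the stronger bound

$$\max_g\big(\|\hat b_g-m_g\|+\|\hat H_g-H_g\|\big)\le C\varepsilon.\tag{5}$$

For $w\ne0$, let $\vartheta$ be the angle between $\Omega^{1/2}w$ and $\Omega^{1/2}w^*$. Then $R(w)=\Phi(-\Delta\cos\vartheta)$, so $R(w)-R^*$ is comparable to $1-\cos\vartheta$. Hence

$$c\|v\|^2/\|w\|^2\le R(w)-R^*\le C\|w-w^*\|^2.\tag{6}$$

We have $H=\operatorname{diag}(\Sigma,I+\Gamma)+bb^\top$. On the event (5), the Sherman–Morrison formula therefore gives

$$\hat w_{ERM}=\frac{(\Sigma^{-1}\mu,\ (I+\Gamma)^{-1}\delta)}{1+\Delta^2+\delta^\top(I+\Gamma)^{-1}\delta}+O(\varepsilon).\tag{7}$$

Define the *oracle path* by

$$\tilde u_0=0,\qquad \tilde u_{t+1}=\tilde u_t+\alpha(\hat b_{inv}-\hat H_{inv}\tilde u_t),\qquad \tilde u_\infty=\hat u.$$

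The path depends on the data. The next lemma controls the sensitivities along all of it with error $\sqrt{\ell/n}$, even when $p_1$ is proportional to $n$.

**Lemma 1.** *There are $\alpha_0,h,c,C>0$, depending only on $(k,K)$, for which the following holds. Let $p_1\le n/2$, $\ell\le cn$ and $0<\alpha\le\alpha_0$. With probability at least $1-\eta/2$, we have $hI\preceq\hat H_{inv}\preceq\alpha_0^{-1}I$ and, for all $t\le\infty$, $\|\tilde u_t\|\le C$ and*

$$s_j(\tilde u_t,0)\le C\sqrt{\ell/n}\quad(j\text{ causal}),\qquad s_j(\tilde u_t,0)\ge c\sqrt{K_0}-C\sqrt{\ell/n}\quad(j\text{ spurious}).$$

*Proof.* Let $Z$ be the $n\times p_1$ matrix with rows $z_{inv}$. These rows are i.i.d. $N(\mu,\Sigma)$ across all cells. Put $\hat\Sigma=\hat H_{inv}-\hat b_{inv}\hat b_{inv}^\top$, so that $n\hat\Sigma$ is Wishart with $n-1$ degrees of freedom. By Fact 1, the event

$$\mathcal E=\{hI\preceq\hat\Sigma\preceq CI,\ \|\hat b_{inv}\|\le C\}$$

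has probability at least $1-Ce^{-cn}\ge1-\eta/4$. Choose $\alpha_0$ so that $\alpha_0\hat H_{inv}\preceq I$ on $\mathcal E$.

On $\mathcal E$, the increments $d_t=\alpha(I-\alpha\hat H_{inv})^t\hat b_{inv}$ of the path satisfy $\sum_t\|d_t\|\le C$ and $\hat b_{inv}^\top d_t\ge0$. The residual vector $\mathbf r_t=\mathbf 1-Z\tilde u_t$ therefore has mean

$$\bar r_t=1-\hat b_{inv}^\top\tilde u_t\ \ge\ 1-\hat b_{inv}^\top\hat u=\frac1{1+\hat b_{inv}^\top\hat\Sigma^{-1}\hat b_{inv}}\ \ge\ c.$$

Moreover, $\mathbf r_t$ is a partial sum of the series $\mathbf 1-Zd_0-Zd_1-\cdots$. The norms of the terms of this series sum to at most $C\sqrt n$.

Let $Q$ be an independent Haar element of $\{Q\in SO(n):Q\mathbf 1=\mathbf 1\}\cong SO(n-1)$. Then $QZ$ has the same law as $Z$. Replacing $Z$ by $QZ$ changes neither $\mathcal E$ nor the path, and it multiplies every term of the series by $Q$.

Condition on $Z\in\mathcal E$, and let $\Pi_g$ be the coordinate projection onto the samples in cell $g$. For fixed $a,d\in\mathbb R^n$, consider

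$$f(Q)=N^{-1}(Qa)^\top(\Pi_g-\Pi_{g'})(Qd).$$

Since $N\ge2$, some even permutation exchanges the cells $g$ and $g'$. Multiplying $Q$ on the left by this permutation negates $f$, so $\mathbb Ef=0$. The Lipschitz constant of $f$ is at most $2\|a\|\|d\|/N$. By Fact 2, its sub-Gaussian norm is at most $C\|a\|\|d\|n^{-3/2}$.

Take $a$ to be $\mathbf 1$ or a column of $Z$, so that $\|a\|\le C\sqrt n$. Sum $|f|$ over the terms $d$ of the series. The triangle inequality for the sub-Gaussian norm shows that

$$\sup_t\big|N^{-1}(Qa)^\top(\Pi_g-\Pi_{g'})Q\mathbf r_t\big|$$

has sub-Gaussian norm at most $Cn^{-1/2}$. Take a union bound over $a,g,g'$, and use the equality in law of $QZ$ and $Z$. On $\mathcal E$, outside an event of probability $\eta/8$, we obtain for all $t$, all cells and all causal $j$:

$$|\hat M_{g,j}(\tilde u_t,0)-\hat M_{g',j}(\tilde u_t,0)|\le C\sqrt{\ell/n},\qquad |N^{-1}\mathbf 1^\top\Pi_g\mathbf r_t-\bar r_t|\le C\sqrt{\ell/n}.$$

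The first inequality proves the causal bound.

For spurious $j$, let $\xi_j\sim N(0,I_n)$ be the noise in the $j$th coordinate of $z$. It is independent of $Z$, and

$$\hat M_{g,j}(\tilde u_t,0)=\zeta_{g,j}N^{-1}\mathbf 1^\top\Pi_g\mathbf r_t+N^{-1}\xi_j^\top\Pi_g\mathbf r_t.$$

Given $Z\in\mathcal E$, the same summation over the series bounds the last term by $C\sqrt{\ell/n}$ for all $t,g,j$, outside probability $\eta/8$. Thus $s_j\ge\bar r_t\,\sigma(\zeta_{\cdot,j})-C\sqrt{\ell/n}$. Finally, (A1) gives $\sigma(\zeta_{\cdot,j})\ge\sqrt{K_0}/2$. ∎

On the intersection of this event with (4),

$$\hat u-u^*=\hat H_{inv}^{-1}(\hat b_{inv}-\hat H_{inv}u^*),\qquad\text{so}\quad\|\hat u-u^*\|\le C\varepsilon.\tag{8}$$

### B.2 Proof of Theorem 1

Given the law of $\lambda$, set

$$m=\mathbb E(1-\lambda),\quad B=\sqrt{2/\mathbb E\lambda^2},\quad \Delta=\frac1{4B},\quad \theta=\frac m{100B},\quad k=\Big\lceil\frac2{\theta\Delta}\Big\rceil\ge\frac{1600}m.$$

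Take $\Sigma=I$ and $\mu=\Delta p_1^{-1/2}\mathbf 1$, with $p_1\to\infty$ and $p_1/n\to0$. Take $p_2=2$, $\gamma^{(1)}_{+}=(1,0)$, $\gamma^{(1)}_{-}=(0,1)$, and all other spurious means zero. All the stated hypotheses hold. Work on the event (5) with $\eta=1/n$. The $o(1)$ terms below are uniform over rest points.

Let $w$ be a rest point and put $z'=yx'$. The normal equations are

$$\hat{\mathbb E}[z'(1-w^\top z')]=0.\tag{9}$$

They give $\hat{\mathbb E}(w^\top z')^2=\hat{\mathbb E}\,w^\top z'$, so this quantity is at most one. Given the class, $\lambda$ and the concept image, the sample variance of $w^\top z'$ is at least $\lambda^2\|w\|^2/2$. Hence $\|w\|\le B$.

Suppose that $w$ is within distance $\theta\|w\|$ of the line spanned by $(\mu,0)$. For large $n$,

$$\|v\|\le m/100,\qquad \|w\|_\infty\le1/2,\qquad |m_g^\top w|\le1/3\quad\text{for all }g.$$

The population version of $\hat M_g(w)$ is $m_g(1-m_g^\top w)-w$. Put $\omega=(k-1)/(4k^2)$. A spurious concept occurs in a single cell $g$, so its sensitivity is $\omega(1-m_g^\top w)^2+o(1)$. The causal sensitivities sum to $\omega\Delta^2\|v\|^2+o(1)$. Each spurious concept therefore carries at least $1/6$ of the total sensitivity.

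Fix a spurious concept $j$. It is mixed into exactly one class $y$, with some probability $\pi\ge1/6$. Let $\bar z_y$ be the average of $z$ over class $y$. In coordinate $j$ of (9), the contribution of the concept image to $z'_j$ gives a term of absolute value

$$\frac\pi2\,\mathbb E\big[(1-\lambda)\big(1-\lambda w^\top\bar z_y-(1-\lambda)yw_j\big)\big]\ge\frac m{24}.$$

The remaining term, $\hat{\mathbb E}[\lambda z_j(1-w^\top z')]$, has absolute value at most

$$|\hat b_j|+|(\hat Hw)_j|+\frac{\|w\|_\infty}2\sum_{y'}|\bar z_{y',j}|\ \le\ \|v\|+\frac3{2k}+o(1)\ <\ \frac m{24}.$$

This contradicts (9).

Every rest point therefore has $\sin\vartheta>\theta$ and error at least $\Phi(-\Delta\sqrt{1-\theta^2})$. By (7) and $\|\delta\|\le1/k$, the angle of ERM is acute, and its sine is at most $1/(k\Delta)+o(1)\le\theta/2+o(1)$. The two errors differ by at least a positive constant. ∎

### B.3 Proof of Theorem 2

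Work on (5) and the event of Lemma 1, which applies because $\ell/n\le C\varepsilon^2$. Neither event depends on $w_0$. The hypotheses let us take $\kappa^{-1}$, $\kappa\varepsilon^2$ and, in case (ii), $\|\mu\|_\infty$ as small as needed. The constants below do not depend on how small they are. In particular, $\varepsilon\le\kappa^{-1/2}$ and $\alpha\kappa\le1/2$.

**Step 1 (Boundedness).** Write $F(w)=(1+\rho)\hat b-Aw$, where

$$A=\hat H+\kappa\operatorname{diag}(P)+\rho(\bar xP^\top+P\bar x^\top).$$

We have $H\succeq K^{-1}I$, $\|P\|\le1$ and $\|\bar x\|\le\max_g\|\hat b_g\|\le C$. Hence $cI\preceq A\preceq2\kappa I$, and

$$\|w_{t+1}\|\le(1-c\alpha)\|w_t\|+C\alpha.$$

So the iterates stay in a ball $\mathcal B$ of constant radius about the origin. This holds from the start in case (i), and after $C\alpha^{-1}\log(2+\|w_0\|)$ steps in case (ii).

**Step 2 (Estimates on $\mathcal B$).** With $r_g=1-\mu^\top u-\zeta_g^\top v$, we have

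$$\hat M_g(w)=m_gr_g-\Omega w+E_g(w).\tag{10}$$

By (5), $E_g$ is $C\varepsilon$-Lipschitz and has norm at most $C\varepsilon$ on $\mathcal B$. For causal $j$, the part of (10) that depends on $g$ is $-\mu_j\zeta_g^\top v+E_{g,j}$. The properties of $\sigma$ now give

$$\|s_{inv}(w)\|_\infty\le C(\|\mu\|_\infty\|v\|+\varepsilon),\qquad \|s_{inv}(w)-s_{inv}(w')\|\le C(\varepsilon\|u-u'\|+\|v-v'\|).\tag{11}$$

The second bound holds for all $w,w'$.

Since $\|\hat b_g\|+\|\hat H_g\|\le C$, the whole vector $s$ is $C$-Lipschitz and is bounded on $\mathcal B$. Thus, on $\mathcal B$, we have $cS_j\le P_j\le S_j$, and $P$ and $G$ are bounded and $C$-Lipschitz. By Lemma 1, there are constants $c_1,q>0$ such that, for $w\in\mathcal B$,

$$\|w-(\tilde u_t,0)\|\le c_1\text{ for some }t\le\infty\quad\Longrightarrow\quad P_j(w)\ge q\text{ for all spurious }j.\tag{12}$$

The causal block of (3) reads

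$$u^+=u+\alpha(\hat b_{inv}-\hat H_{inv}u)+\alpha f,\qquad \|f\|\le C\big(\|v\|+\kappa^{-1}+\kappa\|s_{inv}(w)\|_\infty^2\big).\tag{13}$$

Whenever the conclusion of (12) holds, the spurious block gives

$$\|v^+\|\le(1-\alpha\kappa q)\|v\|+C\alpha.\tag{14}$$

**Step 3 (The spurious weights become small).** We claim that, for all $t\ge t_0$,

$$w_t\in\mathcal B,\qquad \|v_t\|\le C/\kappa,\qquad P_j(w_t)\ge q\text{ for all spurious }j.\tag{15}$$

*Case (i).* We prove by induction that

$$\|v_t\|\le C_1/\kappa,\qquad \|u_t-\tilde u_t\|\le C_2(\kappa^{-1}+\kappa\varepsilon^2).$$

Both bounds hold at $t=0$. If they hold at time $t$, then (12) applies, and (14) preserves the first bound for $C_1=C/q$. By (11) and (13), $\|f\|\le C'(\kappa^{-1}+\kappa\varepsilon^2)$, where $C'$ does not depend on $C_2$. Since $\|I-\alpha\hat H_{inv}\|\le1-\alpha h$, the second bound is preserved for $C_2=C'/h$.

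*Case (ii).* A spurious concept may now have zero sensitivity. We show that its sensitivity still controls the term that drives its weight away from zero. By (3) and (10), for spurious $j$,

$$v_j^+=(1-\omega_j)v_j+\alpha\big(a_j+O(\kappa^{-1/2})\big),$$

where $\omega_j=\alpha(1+\kappa P_j)\in[\alpha,1]$ and $a_j=\operatorname{avg}_g\zeta_{g,j}r_g$.

Within each class, the array $(\zeta_{g,j}r_g)_g$ has a zero entry. Its squared class mean is therefore at most $k$ times its class variance. This gives

$$|a_j|\le C\sigma\big((\zeta_{g,j}r_g)_g\big)\le C(s_j+\varepsilon)\le C\big(\sqrt{P_j}+\kappa^{-1/2}\big)\le C\kappa^{-1/2}(1+\kappa P_j).$$

It follows that $|v_j^+|\le(1-\omega_j)|v_j|+\omega_jC_3\kappa^{-1/2}$. So $(|v_j|-C_3\kappa^{-1/2})_+$ is multiplied by at most $1-\alpha$ at each step. After $C\alpha^{-1}\log\kappa$ steps in $\mathcal B$, the bound $\|v_t\|\le C\kappa^{-1/2}\le c_1/2$ holds permanently.

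From then on, (11) and (13) give

$$\|f\|\le C(\kappa^{-1/2}+\|\mu\|_\infty^2+\kappa\varepsilon^2)\le hc_1/4.$$

Also $\|u^+-\hat u\|\le(1-\alpha h)\|u-\hat u\|+\alpha\|f\|$. After another $C/\alpha$ steps, $\|u_t-\hat u\|\le c_1/2$ holds permanently, so (12) applies. By (14), a further $C\alpha^{-1}\log\kappa$ steps give (15).

**Step 4 (Contraction).** Let $w$ and $w'$ both satisfy (15). Put $D_u=\|u-u'\|$ and $D_v=\|v-v'\|$, and let $D_u^+,D_v^+$ be these distances after one iteration. Put $\nu=\sqrt\kappa(\varepsilon+\kappa^{-1})$. This number is small and is at least $\kappa^{-1/2}$.

By (11), both points have $\|s_{inv}\|_\infty\le C\nu/\sqrt\kappa$. Factoring the difference of squares gives

$$\kappa\|S_{inv}\|_\infty\le C\nu^2,\qquad \kappa\|S_{inv}(w)-S_{inv}(w')\|\le C(\nu^2D_u+\nu\sqrt\kappa\,D_v).$$

For the causal block, write $P_{inv}\circ u=S_{inv}\circ u/(1+\|s\|^2)$, and note that $u/(1+\|s\|^2)$ is bounded and $C$-Lipschitz on $\mathcal B$. For the spurious block, write the difference of the penalties as

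$$P_{spu}(w)\circ(v-v')+\big(P_{spu}(w)-P_{spu}(w')\big)\circ v',$$

and use $\kappa\|v'\|\le C$. Substituting into (3) yields

$$D_u^+\le(1-\alpha h)D_u+C\alpha\nu(D_u+\sqrt\kappa\,D_v),\qquad D_v^+\le(1-\alpha\kappa q)D_v+C\alpha(D_u+D_v).$$

For $D=D_u+\kappa^{-1/2}D_v$ and small $\nu$, we obtain

$$D^+\le(1-\alpha h+C\alpha\nu)D_u+(1-\alpha\kappa q+C\alpha\kappa\nu)\kappa^{-1/2}D_v\le(1-\alpha h/2)D.$$

Apply this to consecutive iterates. Since $\|F(w_{t_0})\|\le C$, the first increment has $D\le C\alpha$. Summing the geometric series, and using $\|w-w'\|\le\sqrt\kappa\,D$, proves convergence at the stated rate.

**Step 5 (The limit).** Let $\hat w=(u_\infty,v_\infty)$ and $d=\|u_\infty-\hat u\|$. By continuity $F(\hat w)=0$, so (13) gives $\hat H_{inv}(u_\infty-\hat u)=f$. Lemma 1 at $t=\infty$, together with (11), gives

$$\|s_{inv}(\hat w)\|_\infty\le C\big(\sqrt{\ell/n}+\varepsilon d+\kappa^{-1}\big).$$

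Hence $d\le C(\kappa^{-1}+\kappa\ell/n)+C\kappa\varepsilon^2d^2$. Since $d\le C$ and $\kappa\varepsilon^2$ is small, the last term is at most $d/2$. With $\|v_\infty\|\le C/\kappa$, this proves the bound on $\|\hat w-\hat w_{or}\|$.

The risk bound for $\hat w$ follows from (6) and (8). The bound for ERM follows from (6) and (7), since $\|\Gamma\|\le p_2$. ∎

### B.4 Proof of Theorem 3

Constants now depend only on $(k,K)$. Put $\alpha=\alpha_0$ and $\Lambda=p/\tau$. Since $K_0\le2$, the hypotheses give $\tau\le1$ and $\ell\le cn$, and they make $\Lambda^8/\kappa$ as small as needed.

Work on (4), on the event of Lemma 1, and on the event that every column of the data matrix has norm at most $C\sqrt n$. The last event fails with probability at most $2pe^{-n/2}\le\eta/4$. On it, all entries of $\hat b_g$, $\hat H_g$ and $\bar x$ are bounded by $C$.

Fix a ball of constant radius that contains the unit neighborhood of the oracle path. On this ball:

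- each $s_j$ is bounded by $C\sqrt p$ and is $C\sqrt p$-Lipschitz;
- $P$ is $Cp^2$-Lipschitz, because $a\mapsto a/(1+\|a\|_1)$ is 2-Lipschitz in $\ell_1$;
- $G$ is bounded by $C\sqrt p$ and is $Cp^3$-Lipschitz;
- $U(w)=\hat b-\hat Hw+\rho G(w)$ is bounded by $Cp$ and is $Cp$-Lipschitz.

The damped update can be written as

$$w_j^+=\frac{w_j+\alpha U_j(w)}{1+\alpha\kappa P_j(w)}.\tag{16}$$

By Lemma 1 and the conditions on $\tau$, the oracle path has $s_j\le\sqrt\tau/2$ for causal $j$ and $s_j\ge2\sqrt\tau$ for spurious $j$. Let $\mathcal T$ be the set of points within $c_2\Lambda^{-1/2}$ of some $(\tilde u_t,0)$. For small $c_2$, moving this far changes each $s_j$ by at most $\sqrt\tau/2$. Therefore, on $\mathcal T$,

$$P_j=0\quad(j\text{ causal}),\qquad P_j\ge c\tau/p^2\ge c\Lambda^{-2}\quad(j\text{ spurious}).$$

If $w_t\in\mathcal T$, then (16) gives

$$\|v_{t+1}\|\le C\Lambda^3/\kappa,\qquad \|u_{t+1}-\tilde u_{t+1}\|\le(1-\alpha h)\|u_t-\tilde u_t\|+C\Lambda(\|v_t\|+\kappa^{-1}).$$

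By induction, $\|w_t-(\tilde u_t,0)\|\le C\Lambda^4/\kappa$ and $w_t\in\mathcal T$ for all $t$. This proves the claim about supports.

For two points of $\mathcal T$ and spurious $j$, the reciprocals of the denominators in (16) differ by at most

$$\frac{|P_j(w)-P_j(w')|}{\alpha\kappa P_j(w)P_j(w')}\le C\Lambda^6\kappa^{-1}\|w-w'\|.$$

The vector of numerators is bounded by $C\Lambda$ and is $C\Lambda$-Lipschitz. In the notation of Step 4 above, for some $C_4\ge1$,

$$D_v^+\le C\Lambda^7\kappa^{-1}(D_u+D_v),\qquad D_u^+\le(1-\alpha h)D_u+C_4\Lambda D_v+C\Lambda^3\kappa^{-1}(D_u+D_v).$$

The distance $D_u+2C_4\Lambda D_v$ is thus multiplied by at most

$$\max(1-\alpha h,\tfrac12)+C\Lambda^8/\kappa\le1-c.$$

This distance is bounded by $C$ for the pair $(w_0,w_1)$, so $\|w_t-\hat w\|\le Ce^{-ct}$. Letting $t\to\infty$ in the induction bound gives $\|\hat w-\hat w_{or}\|\le C\Lambda^4\beta\le\sqrt\beta$. The risk bound follows from (6) and (8). ∎

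### B.5 Proof of Theorem 4

**Part (a), upper bound.** Take $\eta=1/n$, so that $\varepsilon^2\sim p_1/n$. In either setting, $\|\hat w-\hat w_{or}\|=o(\varepsilon)$ on the event used in the proof, uniformly over (A2). The complement of that event contributes at most $1/n=o(\varepsilon^2)$ to the expected risk.

To evaluate the risk, change the causal coordinates so that $\Sigma=I$ and $\mu=\Delta e_1$. Least squares is equivariant under this change, and norms change by bounded factors. Put $\psi(x)=1-\Delta x/(1+\Delta^2)$. By (4) and (8),

$$\hat u-u^*=(I+\Delta^2e_1e_1^\top)^{-1}T+O(\varepsilon^2),\qquad T=\frac1n\sum_{l=1}^n\psi(z_{l,1})\,z_{l,inv},\qquad \|T\|\le C\varepsilon.$$

The first coordinate of $\hat w$ is therefore $\Delta/(1+\Delta^2)+O(\varepsilon)$. Its other coordinates have squared norm $\|T_\perp\|^2+o(\varepsilon^2)$, where $\perp$ deletes the first causal coordinate. Expanding $\Phi(-\Delta\cos\vartheta)$ gives

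$$R(\hat w)-R^*=V(\Delta)(1+\Delta^2)\|T_\perp\|^2+o(\varepsilon^2).$$

Finally, $\mathbb E\psi(z_1)^2=1/(1+\Delta^2)$, and $z_\perp$ is standard normal and independent of $z_1$. Hence $(1+\Delta^2)\mathbb E\|T_\perp\|^2=(p_1-1)/n$, which gives $\limsup\mathcal R_n\le1$.

**Part (a), lower bound.** Fix $\Delta_0\in(K^{-1},K)$, define $\psi$ using $\Delta_0$, and put $d=p_1-1$. For $a\in\mathbb R^d$, let the causal block have the Gaussian law

$$z_1\sim N(\Delta_0,1),\qquad z_\perp\mid z_1\sim N(\psi(z_1)a,\ I_d).$$

The linear map that adds $a\Delta_0z_1/(1+\Delta_0^2)$ to $z_\perp$ carries this law to $N((\Delta_0,a),I)$. So $\Delta^2=\Delta_0^2+\|a\|^2$, and (A2) holds when $\|a\|\le r$ for a small fixed $r$. The Bayes error is $\Psi(\|a\|^2)$, where, uniformly in $x\ge0$,

$$\Psi(x)=\Phi\Big(-\sqrt{\Delta_0^2+x}\Big)=\Psi(0)-\frac{\phi(\Delta_0)}{2\Delta_0}x+O(x^2).$$

Give $a$ the prior $N(0,(L/n)I)$, with $L$ fixed. The spurious data carry no information about $a$. The posterior is $N(\hat a,\nu I)$, where

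$$\nu=\Big(\frac nL+\sum_l\psi(z_{l,1})^2\Big)^{-1}\le\frac Ln.$$

Under the posterior predictive law, a test point has $z_\perp\mid z_1\sim N(\psi(z_1)\hat a,\,(1+\nu\psi(z_1)^2)I)$. The Kullback–Leibler divergence of this law from the law with parameter $\hat a$ is at most $d\nu^2\mathbb E\psi^4/4$. By Pinsker's inequality, every classifier has posterior expected error at least $\Psi(\|\hat a\|^2)-CL\sqrt d/n$.

We have $\mathbb E\|a\|^2-\mathbb E\|\hat a\|^2=d\,\mathbb E\nu$ and $\mathbb E\|\hat a\|^4\le\mathbb E\|a\|^4=O(d^2/n^2)$. Applying Jensen's inequality to $\mathbb E\nu$, the prior average of the excess risk is at least

$$\frac{\phi(\Delta_0)}{2\Delta_0}\Big(\frac1L+\frac1{1+\Delta_0^2}\Big)^{-1}\frac dn-o(d/n).$$

By Markov's inequality, the prior mass of $\{\|a\|>r\}$ is $O(d^2/n^2)=o(d/n)$. Some $a$ with $\|a\|\le r$ therefore has at least this excess risk. Let $n\to\infty$, and then $L\to\infty$ and $r\to0$. Continuity of $V$ gives $\liminf\mathcal R_n\ge1$.

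**Part (b).** Put $\theta=\sqrt{K_0/2}\le1/2$. In instance $J\in[p]$, coordinate $J$ is causal with $\mu=1/2$ and $\Sigma=1$. Every other coordinate has

$$\gamma_{y,j}^{(i)}=y\big(\tfrac12+(-1)^i\theta\big).$$

Both (A1) and (A2) hold. Let $\mathbb P_0$ be the training law in which all $p$ coordinates are spurious in this way. The likelihood ratio $W_J=d\mathbb P_J/d\mathbb P_0$ satisfies $\mathbb E_0W_J^2=e^{n\theta^2}\le p^{1/2}$.

For a classifier $f:\mathbb R^p\to\{\pm1\}$, the advantage over guessing on test distribution $J$ is

$$A_J(f)=\tfrac12-R_J(f)=\tfrac12\,\mathbb E_{x\sim N(0,I)}\big[f(x)\,e^{-1/8}\sinh(x_J/2)\big].$$

The functions $e^{-1/8}\sinh(x_J/2)$ are orthogonal, and each has squared norm $\sinh(1/4)<1$. Bessel's inequality gives $\sum_JA_J(f)^2\le1$. By the Cauchy–Schwarz inequality,

$$\frac1p\sum_J\mathbb E_JA_J(\hat C)\le\Big(\frac1p\sum_J\mathbb E_0W_J^2\Big)^{1/2}\Big(\frac1p\sum_J\mathbb E_0A_J(\hat C)^2\Big)^{1/2}\le p^{-1/4}.$$

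Some instance $J$ therefore has expected error at least $\frac12-p^{-1/4}$. ∎
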